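# Estimating Symmetric Norms from Samples: Why Integer Rényi Orders Are Special

Claude

*Autonomous unpublished manuscript*

## Abstract

On an alphabet of size $K$, Rényi entropy of integer order $d\ge2$ can be estimated from $O(K^{1-1/d})$ samples, while non-integer orders above one need $K^{1-o(1)}$. These entropies are multiples of $\log\|p\|_\alpha$. We study the estimation of $\log N(p)$ for an arbitrary symmetric norm $N$, and prove the following.

- **Rigidity.** Let $N$ be the same for all $K$, and suppose that $K^{1-c}$ samples give error $o(\log K)$ for some $c>0$. Then $N$ is within a factor $K^{o(1)}$ of $\ell_d$ for an *integer* $d$. If the error is a constant $\delta$, then $K^{1-1/d+\epsilon}$ samples already give error $O_{c,\epsilon}(\delta)+o(1)$, and $K^{1-1/d-o(1)}$ are necessary. So the exponent of the sample complexity, in each of the limits $\delta\to0$ and $\delta\to\infty$, belongs to $\{0,\frac12,\frac23,\frac34,\dots\}\cup\{1\}$.
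- **The optimal error.** For every symmetric norm, alphabet size and sample size $n$, we determine the minimax error up to $O(\log\log n)$ bits. Under a regularity condition, met by $\ell_\alpha$ for finite $\alpha$, we determine it up to $O(1)$ bits.

The proofs turn inequalities between integer moments into exact moment matching, at a cost that is controlled in all symmetric norms at once.

**Keywords and phrases** Rényi entropy, symmetric norms, sample complexity, moment matching

## 1 Introduction

### 1.1 Entropy and Symmetric Norms

For $\alpha>1$, Rényi entropy satisfies $\log\|p\|_\alpha=-(1-\frac1\alpha)H_\alpha(p)$. Other symmetric norms measure predictability in other ways. The sum of the $g$ largest probabilities is the success rate of an attacker with $g$ guesses. A decreasing weighted sum of the sorted probabilities, called a Lorentz norm, is the payoff of an attacker who earns more for early success. Unlike Rényi entropy, such measures are in general not functions of an additive statistic $\sum_i f(p_i)$.

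### 1.2 Estimation and Sample Complexity

Acharya, Orlitsky, Suresh and Tyagi [2] discovered the gap between integer and non-integer orders. Obremski and Skorski [8] showed that at integer order $d$ and constant accuracy, $O_d(1/\|p\|_d)$ samples suffice. They also used majorization to obtain lower bounds for both small and large errors, and asked for applications of this approach to other properties. Symmetric norms are a natural class for their question, since all of them are monotone under majorization.

Rényi entropy itself is now well understood at small error. Skórski [11] settled the integer orders in all parameters. Wang [13] settled each fixed non-integer order, where the cost is $\Theta(K/\log K)$ for $\alpha>1$ and small constant error. Adibi and Krysta [3] gave bounds uniform in the order. They also extended the dichotomy to sums $\sum_i f(p_i)$, assuming that $f$ is asymptotic to a power at zero.

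Less is known about general properties. Valiant's canonical tester [12] requires continuity in total variation, whereas $\log N$ can change greatly under a polynomially small perturbation. Universal estimators [1, 7] do not tell us what a given norm costs. The *streaming* complexity of all symmetric norms was characterized in [4]. We know of no earlier counterpart for sampling.

### 1.3 Our contribution

#### 1.3.1 Results

**(a) Rigidity** (Theorem 16 and Corollary 19). Fix one norm for all alphabets. If $K^{1-c}$ samples estimate $\log N$ to within $o(\log K)$, then for some integer $d\ge1$
$$\log N(p)=\log\|p\|_d+o(\log K).$$
We assume no additivity, smoothness or growth rate. The integer $d$ is forced by the existence of the estimator.

If the error is a constant $\delta$, the estimator can be replaced by Algorithm 1. It uses $K^{1-1/d+\epsilon}$ samples and has error $O(\delta c^{-1}\log\frac1\epsilon)+o(1)$. For example, if $K^{0.6}$ samples achieve every constant accuracy for large $K$, then so do $K^{0.51}$.

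**(b) The optimal error** (Theorems 9 and 13). The error is governed by how much $N$ can increase when all integer moments of a vector with small entries decrease. Our bounds differ by $O(\log\log n)$ bits in general, and by $O(1)$ bits for regular norms. As in [8], they are parameterized by the entropy level. Here the norm may depend on $K$. We do not study running time.

**Table 1.** Some consequences. By $p^*$ we denote $p$ sorted in decreasing order.

| Norm | Error | Sample complexity |
|---|---|---|
| any fixed norm | $\delta\to0$ or $\delta\to\infty$ | exponent $1$, or $1-1/d$ with $d\in\mathbb N$ |
| regular, $N(1^k)\asymp k^{1/\alpha}$, $1<\alpha\notin\mathbb N$ | large constant | $\Theta(K/\log K)$ |
| $\sum_k p^*_k/\sqrt k$ | any constant | exponent $1$ |

> **Algorithm 1: Estimation by compressing the tail**
>
> **Input:** a norm $N$, integers $d,m$, and the symbol counts $n_i$ in $n$ samples
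>
> 1. $h\leftarrow$ the $m$ largest frequencies $n_i/n$
> 2. $F\leftarrow\sum_i n_i^{\underline d}/n^{\underline d}$ (the falling-power estimator of [2, 8])
> 3. $a\leftarrow\big(\max(0,F-\|h\|_d^d)/m\big)^{1/d}$
> 4. **return** $\log N(h_1,\dots,h_m,a,\dots,a)$, with $m$ copies of $a$

#### 1.3.2 Techniques

Lower bounds by moment matching [10, 12, 14] usually construct hard instances for one given property. We start from *any* vectors with $\|y\|_j\le\|x\|_j$ for $j\le L$, and reproduce the moments of $y$ by a signed combination of dilated copies of $x$. The dilation factors are the squares together with a few extra points, as in Wang's construction [13]. As in [3], our priors have a Poisson number of symbols.

For flat vectors, this shows that $\log N(1^k)$ has approximate local supporting lines with slopes $1/j$, as a function of $\log k$. A scaling argument then leaves only one slope $1/d$. Once $d$ is known, the other moments can be adjusted at negligible cost. Hence $N$ sees the tail of a distribution essentially through its $d$-th moment.

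The general upper bound uses truncated collision counts. For regular norms we gain logarithmic factors by a variant of the smoothed Good–Toulmin estimator [9].

## 2 Preliminaries

Logarithms are binary. Vectors have finite support, and are non-negative except when we take differences. We write $x^*$ for the decreasing rearrangement, $x\oplus y$ for concatenation, and $1^k$ for the vector of $k$ ones. The vector $x_{\ge s}$ keeps the entries that are at least $s$. For $v>0$ let
$$D_x(v)=\#\{i:x_i\ge v\},\qquad Q_j(x,v)=\sum_i\min(1,x_i/v)^j .$$

Let $\mu_x$ be the measure with a unit atom at each positive entry of $x$. For a finitely supported measure $\mu$ on $(0,\infty)$, a *Poisson vector of intensity* $\mu$ contains each value $v$ independently $\mathrm{Poi}(\mu\{v\})$ times.

▶ **Definition 1** (Symmetric norms). A norm $N$ on finitely supported sequences is *symmetric* if it is invariant under permutations and sign changes. We put $\varphi(k)=N(1^k)$ and normalize so that $\varphi(1)=1$. The norm is *regular* if there is an integer $b$ such that concatenating $b$ copies of any vector at least doubles its norm.

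Symmetric norms are monotone in each entry, and $\|x\|_\infty\le N(x)\le\|x\|_1$. Among distributions on $K$ symbols, the uniform one has the least norm, $t_K=\varphi(K)/K$. Regularity is the finiteness of the upper Boyd index [5], and it implies $\varphi(k)\ge\frac12k^{1/\log b}$.

Unless stated otherwise, constants in $\lesssim$ and $\asymp$ are absolute, or depend only on $b$ when regularity is assumed.

▶ **Definition 2** (Error and exponents). For $t\in[t_K,1]$, let $\delta^*(n,K,t)$ be the infimum of all $\delta$ such that some estimator using $n$ samples is within $\delta$ of $\log\max(N(p),t)$, with probability at least $2/3$, for every $p$ on $K$ symbols. Put $\delta^*(n,K)=\delta^*(n,K,t_K)$ and
$$\sigma(\delta)=\inf\{a>0:\ \delta^*(\lfloor K^a\rfloor,K)\le\delta\text{ for all large }K\}.$$
The limits of $\sigma(\delta)$ as $\delta\to0$ and $\delta\to\infty$ are denoted $\sigma_0$ and $\sigma_\infty$.

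The parameter $t$ caps the entropy, and $t=t_K$ means that there is no cap.

▶ **Definition 3** (Moment gap). Let $G(t,s)$ be the larger of $t$ and the supremum of $N(y)$ over pairs $x,y\in\mathbb R_+^K$ with
$$\|x\|_1\le1,\qquad\|x\|_\infty\le s,\qquad N(x)\le t,\tag{1}$$
$$\|y\|_j\le\max(\|x\|_j,s)\quad\text{for all integers }j\ge1.\tag{2}$$

The function $G$ is non-decreasing in both arguments, and $G(t,s)\ge s$. Dividing a pair by $\lambda\ge1$ shows that
$$G(\lambda t,\lambda s)\le\lambda G(t,s).\tag{3}$$

▶ **Definition 4** (Compression). Given an integer $d$, let $u_m=m^{-1/d}1^m$ and
$$T_mx=(x_1^*,\dots,x_m^*)\oplus\Big(\sum_{i>m}(x_i^*)^d\Big)^{1/d}u_m .$$
This operation preserves the $\ell_d$ norm.

## 3 Auxiliary Facts

▶ **Lemma 5** (Comparing norms).

(a) *For $x\in\mathbb R_+^K$ we have $\max_kx_k^*\varphi(k)\le N(x)\le\log(2K)\max_kx_k^*\varphi(k)$.*

(b) *If $D_y(v)\lesssim D_x(v)$ for all $v$, then $N(y)\lesssim N(x)$.*

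(c) *For regular $N$ there is an integer $r=r(b)\ge2$ such that $D_y(v)\lesssim Q_r(x,v)$ for all $v$ implies $N(y)\lesssim N(x)$.*

When regularity is not assumed we put $r=2$. Two consequences will be used repeatedly. Part (a), applied to $N$ and to $\ell_d$, gives
$$\varphi(k)=k^{1/d+o(1)}\ \Longrightarrow\ N(x)=K^{o(1)}\|x\|_d\ \text{ uniformly on }\mathbb R^K.\tag{4}$$
For regular $N$, part (c) applied to a flat vector gives
$$s\,\varphi(\lfloor Q_r(x,s)\rfloor)\lesssim N(x).\tag{5}$$

▶ **Lemma 6** (Random vectors). *Each of the following holds with probability at least $0.99$.*

(a) *If $Z$ is a Poisson vector or has independent entries, then $D_Z(v)\le300\,\mathbb ED_Z(v)$ for all $v$.*

(b) *If $x'$ is obtained by deleting entries of $x$ independently, each with probability at most $10^{-6}$, then $N(x')\ge N(x)/2$.*

▶ **Lemma 7** (Prescribing moments). *Let $|a_j|\le\|x\|_j^j$ for $j=1,\dots,L$. There is a finitely supported signed measure $\nu$ on $(0,\infty)$ with $\int v^jd\nu=a_j$ for these $j$, such that:*

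(a) *Its atoms lie in $(0,3L^2\|x\|_\infty]$, the total mass of $|\nu|$ is $O(|\mathrm{supp}\,x|)$, and $\int v^{L+1}d|\nu|\lesssim(3L^2\|x\|_{L+1})^{L+1}$.*

(b) *With probability at least $0.99$, a Poisson vector $V$ of intensity at most $14|\nu|$ satisfies*
$$|\mathrm{supp}\,V|\lesssim|\mathrm{supp}\,x|,\qquad\|V\|_1\lesssim\|x\|_1,\qquad N(V)\lesssim\Lambda N(x).$$
*Here $\Lambda=L^2$ in general, and $\Lambda=1$ for regular $N$.*

These three lemmas are proved in Appendices A–C.

## 4 Upper Bounds

▶ **Theorem 8** (Performance of Algorithm 1). *Suppose that $\varphi(k)=k^{1/d+o(1)}$ for an integer $d\ge1$. Fix $\epsilon\in(0,1)$, and let $m=\lceil K^\epsilon\rceil$ and $n=\lfloor K^{1-1/d+5\epsilon}\rfloor$. With probability $1-o(1)$, Algorithm 1 returns $\log N(T_mp)+o(1)$, uniformly over $p$ on $K$ symbols.*

**Proof.** Constants here depend on $d$. Put $\theta=\|p\|_d$, so that $p_i\le\theta$ and $n\theta\gtrsim K^{5\epsilon}$. By Bernstein's inequality and a union bound, all frequencies are accurate to $K^{-2\epsilon}\theta$ with probability $1-o(1)$. Sorting preserves this. So $h$ is within $O(K^{-\epsilon}\theta)$ of $(p_1^*,\dots,p_m^*)$ in $\ell_d$.

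The statistic $F$ has mean $\theta^d$ and variance $O(\theta^{2d}/(n\theta))$ [8, Lemmas 4 and 5 and the proof of Theorem 6]. Hence $|F-\theta^d|\le K^{-\epsilon}\theta^d$ with probability $1-o(1)$. The vector in the last line of the algorithm is then within $O(K^{-\epsilon/d}\theta)$ of $T_mp$ in $\ell_d$. By (4), their distance in $N$ is $o(N(T_mp))$. ◀

▶ **Theorem 9** (Upper bound for every norm). *We have $2^{2\delta^*(n,K,t)}\lesssim G(t,s)/t$ in each of the following cases:*

- *the general case, where $N$ is any symmetric norm and $s=\log(2n)/n$;*
- *the regular case, where $N$ is regular and $s=1/(n\log(2+nt))$.*

The proof uses the following statistics, constructed in Appendix D. For arbitrary $s,t\in(0,1]$, put $\ell=\log(2+t/s)$ and choose parameters as follows.

| Case | $J$ | $W$ | Sample budget |
|---|---|---|---|
| general | $\lceil\log(1/s)\rceil+30$ | $1$ | $O(\log(2/s)/s)$ |
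| regular | $r$ | $\lceil t/s\rceil/\ell^r$ | $O(1/(s\ell))$ |

▶ **Lemma 10** (Collision statistics). *Within this budget one can compute a vector $z$ and numbers $S_1,\dots,S_J$ such that, with probability at least $0.9$ and for a constant $C$,*
$$N(z)\lesssim N(p)+s+t,\qquad N(p_{\ge s})\lesssim N(z),\qquad C^{-j}\le\frac{S_j}{Q_j(p,s)+W}\le C^j\quad(j\le J).$$

**Proof of Theorem 9.** *A test.* For arbitrary $s,t\in(0,1]$, accept if both of the following hold:

- $N(z)\le C'(s+t)$, where $C'$ is a large constant;
- some $x$ satisfying (1) has $S_j\le C^j(Q_j(x,s)+W)$ for all $j\le J$.

Assume the event of Lemma 10, and put $y_i=\min(p_i,s)$. If $N(p)\le t$, the test accepts with $x=y$.

We claim that acceptance implies $N(p)\lesssim G(t,s)$. Since $N(p_{\ge s})\lesssim s+t$, it suffices to bound $N(y)$. Note that $\|y\|_j^j=s^jQ_j(p,s)$.

In the general case, acceptance gives $\|y\|_j\le C^2(\|x\|_j+s)$ for $j\le J$. For $j>J$ we have $\|y\|_j\le s^{1-1/j}\le2s$. So a constant multiple of $y$ satisfies (2).

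In the regular case, let $k=\min(K,\lceil Q_r(x,s)\rceil+\lceil t/s\rceil)$. The quantity $Q_j(p,s)$ is at most $K$ and is non-increasing in $j$. Acceptance therefore gives $Q_j(p,s)\lesssim Q_j(x,s)+k$ for *all* $j$, that is,
$$\|y\|_j\lesssim\|x\|_j+sk^{1/j}.$$
We have $sk\le4$, and $s\varphi(k)\lesssim s+t$ by (5). If $s\le t$, a constant multiple of $x+s1^k$ satisfies (1), and we use it in place of $x$. If $s>t$, then $\varphi(k)\lesssim1$, so $k\lesssim1$. Either way a constant multiple of $y$ satisfies (2). This proves the claim.

*From testing to estimation.* We may assume $t\le1/2$, since otherwise a constant output suffices. For $i=0,1,\dots$, let $p^{(i)}$ be the mixture of $p$, with weight $2^{-i}$, and the uniform distribution. Then
$$2^{-i}N(p)\le N(p^{(i)})\le2^{-i}N(p)+t.$$
Test $p^{(i)}$ at threshold $2t$, taking a majority of $O(i+1)$ runs so that the failure probability is at most $2^{-i}/20$. Stop at the first acceptance. If no test fails, then by (3)
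$$2^{i-1}t\le\max(N(p),t)\lesssim2^iG(t,s).$$
Output the midpoint of this interval on the logarithmic scale.

A draw from $p^{(i)}$ uses a draw from $p$ with probability $2^{-i}$. So the expected total cost is a constant times the budget. Aborting at ten times this bound leaves success probability at least $0.8$.

*Fitting into $n$ samples.* Take $s$ as in the theorem, and run the procedure with $\lambda s$ for a large constant $\lambda$. In the general case the cost is $O(n/\lambda)$. In the regular case it is $O(n(1+\log\lambda)/\lambda)$, because $\log(2+nt)\le(1+\log\lambda)\log(2+nt/\lambda)$. Both are at most $n$, and by (3) we lose only a factor $\lambda$. If $\lambda s>1$, then $G(t,s)>1/\lambda$ and a constant output suffices. ◀

## 5 Lower Bounds

We use the following form of Le Cam's method. Write $\bar w=w/\|w\|_1$.

▶ **Lemma 11** (Matching moments). *Let $f$ be a symmetric function of distributions on $K$ symbols that can be estimated with error $\delta$ from $n$ samples. Let $\mu_0,\mu_1$ have equal moments of orders $1,\dots,L$, and suppose that for some $M>0$*
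$$\frac{(20n/M)^{L+1}}{(L+1)!}\int v^{L+1}d(\mu_0+\mu_1)\le0.01.\tag{6}$$
*Let $h$ be a fixed vector and $U_i$ a Poisson vector of intensity $\mu_i$. Let $\mathcal G_i$ be a set of vectors with at most $K$ positive entries and sum at least $M$, which contains $h\oplus U_i$ with probability at least $0.95$. Then $|f(\bar w_0)-f(\bar w_1)|\le2\delta$ for some $w_0\in\mathcal G_0$ and $w_1\in\mathcal G_1$.*

**Proof.** Give each entry $v$ of $h\oplus U_i$ an independent $\mathrm{Poi}(Rv)$ count, where $R=10n/M$. Put $\pi_k(\lambda)=e^{-\lambda}\lambda^k/k!$. The numbers of entries of $U_i$ with count $k=1,2,\dots$ are independent Poisson variables with means $\int\pi_k(Rv)\,d\mu_i$. So the two multisets of positive counts are at total variation distance at most
$$\sum_{k\ge1}\Big|\int\pi_k(Rv)\,d(\mu_0-\mu_1)\Big|.$$
Expand each $\pi_k$ at zero to degree $L$. The polynomials have no constant term, so their integrals cancel. From $\pi_k'=\pi_{k-1}-\pi_k$ we get $\sum_k|\pi_k^{(L+1)}|\le2^{L+1}$. By the integral form of the remainder and (6), the distance is at most $0.01$.

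Assign distinct random labels to the positive counts, and list all occurrences in random order. When $h\oplus U_i=w\in\mathcal G_i$, this produces independent samples from a random relabelling of $\bar w$. Their number is Poisson with mean at least $10n$, so it is at least $n$ with probability at least $0.99$. If the conclusion failed, the estimator would identify $i$ with probability at least $2/3-0.06$ under both hypotheses. This contradicts the distance bound. ◀

▶ **Proposition 12** (Dominated vectors can be hidden). *Let $L\ge0$, and let $x,y\in\mathbb R_+^K$ satisfy $\|x\|_1\le1$, $\|y\|_j\le\|x\|_j$ for $1\le j\le L$, and*
$$\max(\|x\|_{L+1},\|y\|_{L+1})\le\frac1{n(L+1)}.$$
*Then $N(y)\lesssim2^{2\delta^*(n,K,t)}\,(t+\Lambda N(x))$, with $\Lambda$ as in Lemma 7.*

**Proof.** The assumptions imply $\|y\|_1\le1$. Let $\gamma$ be a small constant. If $K<1/\gamma$, then $N(y)\le1\lesssim t$. Otherwise put $k=\lfloor\gamma K\rfloor$ and $A=\lceil K/k\rceil$. Keep only the $k$ largest entries of each vector, then multiply $x$ by $\gamma$ and $y$ by $\gamma/A$. The moment inequalities are preserved, and $N(y)$ changes by a constant factor.

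Take $\nu$ from Lemma 7 with $a_j=\|y\|_j^j$, or $\nu=0$ if $L=0$. Set
$$\mu_0=14\nu^+,\qquad\mu_1=14(\nu^-+\mu_y),\qquad M=1.$$
Let $h$ be the uniform distribution on $\lfloor K/2\rfloor$ symbols, so that $N(h)\le3t$. By Lemma 7(a), the left side of (6) is $O((60e\gamma)^{L+1})$.

By Lemmas 6 and 7(b), the following holds for each $i$ with probability at least $0.97$. The vector $h\oplus U_i$ has at most $K/2+O(\gamma K)\le K$ entries, and its sum lies between $1$ and a constant. Moreover $N(h\oplus U_0)\lesssim t+\Lambda N(x)$, and $N(h\oplus U_1)\ge N(y)/2$ because $e^{-14}<10^{-6}$. Now apply Lemma 11 to $f=\log\max(N,t)$. ◀

▶ **Theorem 13** (Lower bound for every norm). *With $s$ as in Theorem 9,*
$$2^{2\delta^*(n,K,t)}\gtrsim\begin{cases}G(t,s)/(t\log^2(2n))&\text{in the general case,}\\ G(t,s)/t&\text{in the regular case.}\end{cases}$$

**Proof.** Let $x,y$ satisfy (1) and (2). Let $L\ge0$ be least with $\|x\|_{L+1}\le2s$. Then $\|y\|_j\le\|x\|_j$ for $j\le L$, and $\|y\|_{L+1}\le2s$.

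In the general case, $\|x\|_j\le s^{1-1/j}$ gives $L+1\le\log(2n)$. Divide both vectors by $2\log^2(2n)$ and apply Proposition 12.

In the regular case, put $Q=Q_r(x,s)$. By (5) and the growth of $\varphi$,
$$\log(2+Q)\lesssim\log(2+t/s)\lesssim\log(2+nt).$$
Since $\|x\|_j\le sQ^{1/j}$ for $j\ge r$, we get $L+1\lesssim\log(2+nt)$. Divide both vectors by a constant and apply Proposition 12. ◀

Up to logarithmic factors, the optimization in Definition 3 can be solved explicitly.

▶ **Corollary 14** (Closed form). *Let $\hat x_k=\min\big(\frac1n,\frac1k,\frac t{\varphi(k)}\big)$ and $\theta_j=\max\big(\frac1n,\max_{k\le K}k^{1/j}\hat x_k\big)$. Up to a factor polylogarithmic in $nK$,*
$$2^{2\delta^*(n,K,t)}\approx\max\Big(1,\ \max_{k\le K}\ \inf_{j\in\mathbb N}\frac{\varphi(k)\,\theta_j}{t\,k^{1/j}}\Big).$$

**Proof.** By (3) it suffices to evaluate $G(t,1/n)$. Every $x$ satisfying (1) has $x^*\le\hat x$. Lemma 5(a) for $\ell_j$ then gives $y_k^*\le\log(2K)\,\theta_jk^{-1/j}$, and the same lemma bounds $N(y)$. Conversely, the vectors $\hat x$ and $(\inf_j\theta_jk^{-1/j})1^k$ satisfy (1) and (2) after division by $\log(2K)$. ◀

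For the success rate of $g\le K$ guesses we have $\varphi(k)=\min(k,g)$. The outer maximum is attained at $k=g$, and the formula becomes
$$\inf_{j\in\mathbb N}\max\Big(t^{-1/j},\ \big(\tfrac g{nt}\big)^{1-1/j},\ \tfrac{g^{1-1/j}}{nt}\Big).$$

▶ **Corollary 15** (Non-integer growth). *Let $N$ be a fixed regular norm with $\varphi(k)\asymp k^{1/\alpha}$ for a non-integer $\alpha>1$. For every large enough constant $\delta$, estimating $\log N$ with error $\delta$ takes $\Theta_{N,\delta}(K/\log K)$ samples.*

**Proof.** If $n$ is a large multiple of $K/\log K$, then $s\le1/K$. Condition (2) forces $\|y\|_\infty\le s$, so $G(t_K,s)=t_K$ and Theorem 9 applies.

If $n\le K/(R\log(2+K))$ for a constant $R>1$, then $s\ge R/K$. Write $\alpha=q+\gamma$ with $q=\lfloor\alpha\rfloor$, and take
$$x=\tfrac1K1^K+\tfrac RK1^{\lceil KR^{-\alpha}\rceil},\qquad y=\tfrac{R^{1-\gamma}}K1^{\lfloor KR^{-q(1-\gamma)}\rfloor}.$$
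For every integer $j$ we have $\|y\|_j^j\le K^{1-j}\max(1,R^{j-\alpha})\le\|x\|_j^j$. For large $K$, the pair satisfies (1) and (2) after division by a constant independent of $R$. Since $N(y)\asymp t_KR^{\gamma(1-\gamma)/\alpha}$, Theorem 13 excludes error $\delta$ once $R$ is large. ◀

## 6 Rigidity

In this section $N$ is the same for all $K$. This is essential: the norm $\max(\|x\|_1,K^a\|x\|_\infty)$ has exponent $a$ for any $a\in(0,1)$.

▶ **Theorem 16** (Rigidity). *Suppose that $\delta^*(\lfloor K^{1-c}\rfloor,K)=o(\log K)$ for some $c\in(0,1)$. Then there is an integer $d\ge1$ with the following properties.*

(a) *$N(p)=K^{o(1)}\|p\|_d$ uniformly over $p$ on $K$ symbols, and error $o(\log K)$ requires $K^{1-1/d-o(1)}$ samples.*

(b) *If $\delta^*(\lfloor K^{1-c}\rfloor,K)\le\delta$ for a constant $\delta$ and all large $K$, then for every fixed $\epsilon\in(0,\frac12]$, uniformly in $p$,*
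$$|\log N(p)-\log N(T_{\lceil K^\epsilon\rceil}p)|\le O\big(\delta c^{-1}\log\tfrac1\epsilon\big)+o(1).$$
*Algorithm 1 attains an error of the same form with $K^{1-1/d+\epsilon}$ samples. The constant in $O(\cdot)$ is absolute.*

Fix $L=\lceil4/c\rceil$ and $\eta=c/10$. Constants in the next two proofs may depend on $c$.

▶ **Lemma 17** (Integer growth). *Under the assumption of Theorem 16, $\varphi(k)=k^{1/d+o(1)}$ for an integer $d\le L$.*

**Proof.** *Step 1: one window.* Fix an integer $k$ in the window $[K^{1-\eta},K]$. For $j\le L$, let $k_j$ minimize $\varphi(k')/k'^{1/j}$ over the window. Put
$$y=1^k,\qquad x=\sum_{j\le L}(k/k_j)^{1/j}\,1^{k_j}.$$
Then $\|y\|_j\le\|x\|_j$ for $j\le L$. All entries of both vectors are at most $K^{-1+\eta}\|x\|_1$. After division by $\|x\|_1$, their $\ell_{L+1}$ norms are therefore at most $K^{-1+c/2}$. Since $N(\bar x)\ge t_K$, Proposition 12 gives $N(y)\le K^{o(1)}N(x)$. By the triangle inequality there is a $j\le L$ such that
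$$\varphi(k)/k^{1/j}\le K^{o(1)}\,\varphi(k')/k'^{1/j}\quad\text{for all }k'\text{ in the window.}\tag{7}$$

*Step 2: scaling limits are convex.* Let $\psi$ interpolate the values $\psi(i)=\log\varphi(2^i)$ linearly. It is non-decreasing and 1-Lipschitz, with $\psi(0)=0$. Every sequence $\lambda\to\infty$ has a subsequence along which $\psi(\lambda u)/\lambda$ converges locally uniformly. Let $\Psi(u)$ be any such limit.

Given $u>0$, apply (7) with $K=2^{\lceil\lambda u(1+\eta/2)\rceil}$, $k=2^{\lfloor\lambda u\rfloor}$ and $k'=2^{\lfloor\lambda v\rfloor}$. Passing to a subsequence on which $j$ is constant, we obtain
$$\Psi(v)\ge\Psi(u)+(v-u)/j\qquad\text{for }|v-u|\le\eta u/2.\tag{8}$$

Suppose that $\Psi$ exceeds one of its chords, and let $u$ be the leftmost point where the excess is largest. By (8), near $u$ the excess lies above an affine function that touches it at $u$. This function must be constant, because $u$ is an interior maximum. Then points to the left of $u$ are maxima too, a contradiction. So $\Psi$ is convex.

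Also by (8), if $\Psi$ is linear on an interval, its slope there belongs to $\{1,\frac12,\dots,\frac1L\}$.

*Step 3: only one slope survives.* Suppose that $\psi(\lambda)/\lambda$ does not converge. Choose $\beta<\beta'$ strictly between its lower and upper limits, with $\beta\notin\{1,\frac12,\dots,\frac1L\}$. There are arbitrarily distant intervals $[\lambda',\lambda]$ on which this ratio starts at $\beta'$, ends at $\beta$, and stays at least $\beta$. Monotonicity of $\psi$ gives $\lambda'/\lambda\le\beta/\beta'$.

A scaling limit along these $\lambda$ has $\Psi(1)=\beta$, and $\Psi(u)\ge\beta u$ on $[\beta/\beta',1]$. Convexity and $\Psi(0)=0$ give the reverse inequality. So $\Psi$ is linear with slope $\beta$ on an interval, which is impossible.

Hence the ratio converges. Every $\Psi$ is then linear, and its slope is $1/d$ for some $d\le L$. ◀

▶ **Lemma 18** (Exchanging tails). *Assume the hypothesis of Theorem 16(b). Let $h$ have at most $m$ entries, and let $x,x'$ have at most $2m$ entries each. Suppose that $\|x\|_d=\|x'\|_d=1$, and that all entries of $x$ and $x'$ are at most $m^{-(1-2\eta)/d}$. Then, uniformly as $m\to\infty$,*
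$$|\log N(h\oplus x)-\log N(h\oplus x')|\le2\delta+o(1).$$

**Proof.** *Matching the other moments.* Put $\xi=\eta/(2L^2)$ and
$$z=m^{-\xi}\big(u_{\lceil m^{1+\eta}\rceil}\oplus u_{\lceil m^{1-3\eta}\rceil}\big).$$
For $j<d$, Hölder's inequality gives $\|x\|_j\le(2m)^{1/j-1/d}$. For $d<j\le L$ we have $\|x\|_j\le\|x\|_\infty^{1-d/j}\le m^{(1-2\eta)(1/j-1/d)}$.

In both cases $|1/j-1/d|\ge1/L^2$. So $\|x\|_j\le\|z\|_j$ for large $m$, by the first block of $z$ when $j<d$ and by the second when $j>d$. The same holds for $x'$.

The $d$-th moments of $x$ and $x'$ agree. Hence Lemma 7, applied to $z$, gives a measure $\nu$ with moments $\|x\|_j^j-\|x'\|_j^j$ for all $j\le L$. The measures
$$\mu_0=\mu_x+\nu^-,\qquad\mu_1=\mu_{x'}+\nu^+$$
then have equal moments of orders $1,\dots,L$.

*Checking Lemma 11.* Both measures have total mass $O(m^{1+\eta})$, and their atoms lie in $(0,a]$ with $a=3L^2m^{-(1-3\eta)/d}$. Their common first moment $M_0$ is at least $\|x\|_1\ge\|x\|_\infty^{1-d}$. Thus $a/M_0\lesssim m^{-1+3\eta}$.

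Take $K=\lceil m^{1+2\eta}\rceil$, $n=\lfloor K^{1-c}\rfloor$ and $M=M_0/2$. The left side of (6) is
$$O\big(m^{1+\eta+(5\eta-c)(L+1)}\big)=o(1).$$
The variance of $\|U_i\|_1$ is at most $aM_0=o(M_0^2)$. So with probability $1-o(1)$, the vector $h\oplus U_i$ has at most $K$ entries and sum $(1+o(1))(\|h\|_1+M_0)$.

*Computing the norms.* Write $U_0=X\oplus V$, with intensities $\mu_x$ and $\nu^-$. By Lemma 7(b) and (4), $N(V)\le m^{-\xi+o(1)}$ with probability at least $0.99$. Since $D_X(v)\sim\mathrm{Poi}(D_x(v))$,
$$\mathbb E\|X^*-x^*\|_d^d\le\mathbb E\sum_i\big|(X_i^*)^d-(x_i^*)^d\big|=\int_0^{\|x\|_\infty}\mathbb E|D_X(v)-D_x(v)|\;\mathrm d(v^d)\le\sqrt{2m}\,m^{-1+2\eta}.$$
By Markov's inequality and (4), $N(X^*-x^*)\le m^{-\Omega(1)}$ with probability $1-o(1)$. On the other hand, $N(h\oplus x)\ge m^{-o(1)}$. The triangle inequality gives $N(h\oplus U_0)=(1+o(1))N(h\oplus x)$. The same argument applies to $U_1$ and $x'$.

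Let $\mathcal G_i$ consist of the vectors with these support sizes, sums and norms. Lemma 11 with $f=\log N$ completes the proof. ◀

**Proof of Theorem 16.** (a) The first claim follows from Lemma 17 and (4). For the second we use the pair from [8]: the uniform distribution, and its mixture with a point mass of weight $1/(10n)$. Their $n$-sample laws are $0.1$-close. Their norms are $t_K$ and at least $1/(10n)$, respectively. Hence $2^{2\delta^*(n,K)}\ge1/(10nt_K)$, where $t_K=K^{-1+1/d+o(1)}$.

(b) We claim that for $m^{1-\eta}\le m'\le m$, uniformly in $p$ as $m\to\infty$,
$$|\log N(T_mp)-\log N(T_{m'}p)|\le2\delta+o(1).\tag{9}$$
Rescale so that $\|p\|_d=1$, and let $h$ consist of the $m'$ largest entries. Then $T_mp=h\oplus x$ and $T_{m'}p=h\oplus x'$, where $\|x\|_d=\|x'\|_d$. Every entry of $x$ and $x'$ has $d$-th power at most $1/m'\le m^{-1+\eta}$.

If $\|x\|_d^d\le m^{-\eta}$, then by (4) both $N(x)$ and $N(x')$ are $o(N(h))$, and (9) holds. Otherwise Lemma 18 applies after division by $\|x\|_d$, and again gives (9).

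Now $N(T_Kp)=N(p)$, and $O(c^{-1}\log\frac1\epsilon)$ applications of (9) lead from $m=K$ to $m=\lceil K^\epsilon\rceil$. The claim about Algorithm 1 follows from Theorem 8, with $\epsilon/5$ in place of $\epsilon$. ◀

▶ **Corollary 19** (Quantized exponents). *For every symmetric norm,*
$$\sigma_0,\ \sigma_\infty\in\{1-1/d:d\in\mathbb N\}\cup\{1\}.$$
*Moreover, $\sigma_0=1-1/d$ if and only if $\varphi(k)=k^{1/d+o(1)}$ and, for every $\epsilon\in(0,\frac12]$,*
$$N(T_{\lceil K^\epsilon\rceil}p)=(1+o(1))N(p)\quad\text{uniformly over }p\text{ on }K\text{ symbols.}$$
*The same criterion, with $\Theta_{N,\epsilon}(1)$ in place of $1+o(1)$, characterizes $\sigma_\infty=1-1/d$.*

**Proof.** With $K^{1+\epsilon}$ samples, all empirical frequencies have error $o(p_i+1/K)$ with probability $1-o(1)$. Since $N(p)\ge t_K$, this gives $\sigma(\delta)\le1$ for all $\delta>0$.

If $\sigma_0<1$, Theorem 16 applies with a single $c$ and every $\delta>0$. If $\sigma_\infty<1$, it applies with some $c$ and $\delta$. In both cases part (b) gives the criterion for some $d$. Conversely, the criterion and Theorem 8 bound the exponent by $1-1/d$, and Theorem 16(a) gives the matching lower bound. ◀

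The criterion separates norms that are very close to each other. The Lorentz norm $N(x)=\sum_kx_k^*/\sqrt k$ is within a factor $O(\sqrt{\log K})$ of $\ell_2$. For $x_k=\max(k,\sqrt K)^{-1/2}$, $k\le K$, we have $N(x)\asymp\log K$ but $N(T_{\lceil\sqrt K\rceil}x)\lesssim\sqrt{\log K}$. So this norm has exponent $1$ at every constant error, while $\ell_2$ has exponent $\frac12$.

## 7 Conclusion

A fixed symmetric norm admits a polynomial saving over $K$ samples only if it is within a factor $K^{o(1)}$ of $\ell_d$ for an integer $d$. When such a saving is possible in the limit of small error, or of large constant error, the falling-power estimator together with the top frequencies attains the best exponent.

Several questions remain. Corollary 19 concerns the two limits of $\sigma(\delta)$, and does not describe its values in between. For non-regular norms our error bounds differ by $O(\log\log n)$ bits. The exact dependence on a small error $\delta$, known for Rényi entropy, is not determined here for general norms.

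## A Proof of Lemma 5

(a) The lower bound is monotonicity. For the upper bound, split the indices of $x^*$ into the blocks $[2^i,2^{i+1})$.

(b) The vector $y^*$ is dominated by the sorted concatenation of a constant number of copies of $x$.

(c) This is the standard argument for Boyd indices. Choose $r$ with $2^{r-1}\ge b^2$. We have $Q_r(x,v)\le2^r\sum_{l\ge1}2^{-lr}D_x(2^{-l}v)$. After replacing $x$ by a constant number of copies, we may therefore assume
$$D_y(v)\le\sum_{l\ge1}2^{-lr}D_x(2^{-l}v).$$
If $D_y(v)\ge k$, then $D_x(2^{-l}v)\ge k2^{l(r-1)}$ for some $l$. Hence $y^*\le\sum_l2^lx^{(l)}$, where $x^{(l)}_k=x^*_{k2^{l(r-1)}}$. The vector $x$ dominates $b^{2l}$ copies of $x^{(l)}$, so $N(x^{(l)})\le4^{-l}N(x)$. Summing over $l$ gives the claim. ◀

## B Proof of Lemma 6

(a) This is an inequality of Daniels type [6]. For $k\ge1$, the set $I_k=\{v:\mathbb ED_Z(v)<k/300\}$ is a half-line, and the expected number of entries in it is at most $k/300$. If the claim fails, some $I_k$ contains at least $k$ entries. This has probability at most
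$$\sum_{k\ge1}\frac{(k/300)^k}{k!}\le\sum_{k\ge1}(e/300)^k<0.01.$$

(b) At least half of the $k$ largest entries are deleted with probability at most $2^k10^{-3k}$. These bounds sum to less than $0.01$. If no such event occurs, then $D_x\le2D_{x'}$, so two copies of $x'$ dominate $x$. ◀

## C Proof of Lemma 7

We may assume $x\ne0$. Let $\beta_1,\dots,\beta_L$ be the first $L$ terms of the sequence
$$2+\tfrac1r,\ 2+\tfrac2r,\ \dots,\ 3,\ \ 1^2,\ 2^2,\ 3^2,\ \dots$$
They lie in $[1,3L^2]$. Define
$$P_k(v)=\frac v{\beta_k}\prod_{l\ne k}\frac{\beta_l-v}{\beta_l-\beta_k},\qquad\omega_k=\prod_{l\ne k}\frac{\beta_l}{|\beta_l-\beta_k|}.$$
Lagrange interpolation gives $v^j=\sum_k\beta_k^jP_k(v)$ for $1\le j\le L$. Let $\tau_k$ be the number obtained from $P_k$ by replacing each $v^j$ with $a_j/\|x\|_j^j\in[-1,1]$. Then $\sum_k\tau_k\beta_k^j=a_j/\|x\|_j^j$. So the measure
$$\nu=\sum_k\tau_k\,\mu_{\beta_kx}$$
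has the required moments. Summing the absolute coefficients of $P_k$, we get
$$|\tau_k|\le\frac{\omega_k}{\beta_k}\prod_l(1+1/\beta_l)\lesssim\frac{\omega_k}{\beta_k}.$$

If $\beta_k\in(2,3]$, then $\omega_k\le(3r)^r\prod_{l\ge2}(1-3/l^2)^{-1}\lesssim1$. Now let $\beta_k=i^2$, and suppose that $q$ squares are used. The other squares contribute to $\omega_k$ the factor
$$\prod_{l\le q,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,(q!)^2}{(q-i)!\,(q+i)!}\le2.$$
Each of the $r$ nodes in $(2,3]$ contributes at most $12/i^2$. Thus $|\tau_k|\beta_k^r\lesssim i^{-2}$, and altogether
$$\sum_k|\tau_k|\beta_k^r\lesssim1.$$

This proves (a). With Markov's inequality it also gives
$$|\nu|([v,\infty))\lesssim\min\big(Q_r(x,v),\ D_{3L^2x}(v)\big).$$
By Lemma 6(a), with probability at least $0.99$ the same bound holds for $D_V(v)$ at every $v$. Letting $v\to0$ bounds the support, and integrating over $v$ bounds $\|V\|_1$. Parts (b) and (c) of Lemma 5 bound $N(V)$. ◀

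## D Proof of Lemma 10

We let samples arrive in independent Poisson streams of rate one, and observe them for a total time of the order of the budget. Aborting at 100 times the expected number of samples adds $0.01$ to the failure probability.

We use Chebyshev's inequality in the following form. If $\mathbb ES\ge0$ and $\mathrm{Var}\,S\le B\,\mathbb ES$, then
$$\Pr\big[|S-\mathbb ES|>\tfrac12\mathbb ES+w\big]\le B/(2w).\tag{10}$$

**Large probabilities.** Let $s_0=s$ in the general case and $s_0=s\ell$ in the regular case. Put $A=10^6$. Let $Z_i$ be $J$ divided by the time of the $J$-th occurrence of symbol $i$, with $Z_i=0$ if $p_i=0$. These variables are independent, and
$$\Pr[Z_i\ge v]\le\min(1,ep_i/v)^J,\qquad\Pr[Z_i<p_i/A]\le1/A.$$
The vector $z'=Z_{\ge s_0/A}$ is known by time $AJ/s_0$. Lemma 6(b) gives $N(p_{\ge s_0})\le2A\,N(z')$.

In the regular case, Lemmas 6(a) and 5(c) give $N(z')\lesssim N(p)$. In the general case,
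$$\sum_i\Pr[Z_i\ge\max(2ep_i,s/A)]\le\sum_i\frac{eAp_i}s\,2^{1-J}<0.01.$$
So $z'\le2ep$ with probability at least $0.99$, and the same conclusion holds.

**Moments in the general case.** Take $z=z'$. Let $S_j-1$ be the number of symbols seen at least $j$ times by time $j/s$. For $u\ge0$, the probability $\Pr[\mathrm{Poi}(ju)\ge j]$ is within a factor $e^j$ of $\min(1,u)^j$. So the mean of $S_j-1$ is within a factor $e^j$ of $Q_j(p,s)$. Apply (10) with $B=1$ and $w=100\cdot2^j$, and take a union bound over $j$.

**Moments in the regular case.** Consider the scales $v=2^is\le s\ell$, where $i\ge0$. For each scale put
$$T=\min\Big(\frac{4r}{s\ell},\frac1v\Big),\qquad\rho=\frac1{Tv}\in\Big[1,1+\frac\ell{4r}\Big],\qquad g(k)=1-\frac{(-\rho)^k\,k!}{(2k+1)!}.$$
Then $g(0)=0$ and $|g|\le2e^\rho$. For $Y\sim\mathrm{Poi}(\lambda)$,
$$\mathbb Eg(Y)=(1-e^{-\lambda})+e^{-\lambda}\Big(1-\frac{\sin\sqrt{\rho\lambda}}{\sqrt{\rho\lambda}}\Big)\asymp\min(1,\rho\lambda),\qquad\mathbb Eg(Y)^2\le4e^{2\rho}\min(1,\lambda).$$

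Let $Y_{i,1},\dots,Y_{i,r}$ be the counts of symbol $i$ at time $T$ in $r$ independent streams. The same streams serve all scales. For $j\le r$, the statistic $\sum_i\prod_{l\le j}g(Y_{i,l})$ has mean $\asymp Q_j(p,v)$ and variance $\lesssim e^{\ell/2}Q_j(p,v)$. Let $S_{j,v}$ be its positive part plus $W$.

There are $O(\ell)$ pairs $(j,v)$, and $W\ge2^\ell/(3\ell^r)\gtrsim\ell e^{\ell/2}$. Apply (10) with $w$ a large constant times $W$. With probability at least $0.99$,
$$S_{j,v}\asymp Q_j(p,v)+W\quad\text{for all }j\text{ and }v.$$
We put $S_j=S_{j,s}$.

**Intermediate probabilities in the regular case.** Let $z''$ be the entrywise maximum of the vectors $v\,1^{\lceil S_{r,v}\rceil}$ over all scales, and let $z=z'\oplus z''$.

The vector $y=s1^{\lceil t/s\rceil}$ has $N(y)\le s+t$, and $Q_r(y,u)\ge W\gtrsim1$ for $u\le s\ell$. Hence $D_{z''}(u)\lesssim Q_r(p\oplus y,u)$ for all $u$. Lemma 5(c) gives $N(z'')\lesssim N(p)+s+t$.

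Conversely, let $p'$ consist of the entries of $p$ in $[s,s\ell)$. For a scale $v$ and $u\in[v,2v)$,
$$D_{p'}(u)\le Q_r(p,v)\lesssim S_{r,v}\le D_{2z''}(u).$$
For $u<s$ the same bound holds with $v=s$. So $N(p')\lesssim N(z'')$ by Lemma 5(b). Together with the bounds on $z'$, this proves the lemma. ◀
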